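# When does robustification preserve a linear optimal treatment rule?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax linear decision (MiLD) of Zhao et al. (2019) converts an optimal treatment rule into a linear rule meant to withstand a change of population. An optimal rule that is already linear is optimal in every such population and needs no repair. We ask whether MiLD returns it. For $m$ bounded continuous covariates, we show that all slopes are preserved exactly when the covariate law is elliptical. All linear rules can be preserved only if $m\le3$, and for $m=3$ only under affine images of the uniform law on a sphere. In higher dimension the error is large. Under every covariate law, the allocation version of MiLD treats at least a constant times $e^{\sqrt m}$ as many patients as benefit, for some linear effect that favors a rare subgroup. This bound is sharp within a factor of four. For elliptical laws we obtain the exact constants for both versions of MiLD. When $m\ge9$, both are then worse than treating nobody for every sufficiently rare linear subgroup.

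**Keywords and phrases:** Minimax linear decision, minimax probability machine, Fisher consistency, elliptical symmetry, individualized treatment rules.

## 1. Introduction

A treatment rule learned in a trial is usually applied to patients whose covariates have a different distribution. If the rule must be linear, the best choice can depend on that distribution. Zhao et al. (2019) proposed the minimax linear decision (MiLD) to address this. They label each patient by the optimal treatment, compute a weighted mean and covariance in each class, and apply the minimax probability machine of Lanckriet et al. (2002). One weight targets correct allocation (MiLD-P) and another targets the value (MiLD-V). Their theory concerns convergence of the estimate to the solution of a population program.

The labels in this construction come from a rule, so the population program maps rules to linear rules. It is natural to ask whether this map fixes the rules that are already linear. Such a rule remains optimal under every covariate shift (Kallus, 2021), and so it also solves the worst-case value problem of Mo et al. (2021). Any change made to it can only lose value.

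Earlier work does not answer this question. Mo et al. (2021) point out that moment conditions allow a very large set of target populations. Huang et al. (2004) relax the requirement that the two classes receive the same guarantee, and give conditions under which the resulting classifier approaches the Bayes rule. Li and Duan (1989) show that convex regression criteria recover a single index when the covariates have linear conditional means, but MiLD is not a criterion of that type. To our knowledge, the laws under which the minimax probability machine recovers halfspace labels have not been characterized. Nor do we know of a lower bound on its error that holds for every covariate law.

We give both. The slope is always right exactly under elliptical symmetry. The whole rule can always be right only in dimension at most three, where the example comes from Archimedes' theorem that a sphere projects uniformly onto a diameter. Our main result determines, within a factor of four, the least overtreatment of rare subgroups that any covariate law can give MiLD-P. The answer grows like $e^{\sqrt m}$. All statements about MiLD-P apply verbatim to the minimax probability machine.

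Section 2 defines the population map and two measures of its error. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their scope. The Appendix contains the proofs.

## 2. Methodology

### 2.1. Background and the population rule

Let $X\in\mathbb R^m$, $m\ge2$, have law $P$ in the trial. Let $f^*(x)$ be the conditional mean benefit of treatment over control. We assume throughout:

- (A1) $X$ is bounded;
- (A2) every hyperplane has $P$-probability zero.

Condition (A1) is Assumption 1 of Zhao et al. (2019). We study linear effects $f^*(x)=\theta^\top x-t$ with $|\theta|=1$. The patients who benefit form the halfspace $H=\{f^*>0\}$, and we require $0<P(H)<1$.

Put $p=0$ for MiLD-P and $p=1$ for MiLD-V. Let $\mu_\pm$ and $\Sigma_\pm$ be the mean and covariance of the law proportional to $|f^*|^pI(\pm f^*>0)\,dP$, and write $\sigma_\pm(\beta)=(\beta^\top\Sigma_\pm\beta)^{1/2}$. With zero uncertainty radii, program (6) of Zhao et al. (2019) is equivalent to

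$$\kappa=\max_{|\beta|=1}\frac{\beta^\top(\mu_+-\mu_-)}{\sigma_+(\beta)+\sigma_-(\beta)}.\tag{1}$$

By (A2), both covariances are positive definite. The denominator is therefore strictly convex on $\{\beta:\beta^\top(\mu_+-\mu_-)=1\}$, so the maximizer $\omega$ is unique and continuous in the moments. MiLD treats the halfspace

$$H'=\{x:\omega^\top x>\tau\},\qquad \tau=\omega^\top\mu_+-\kappa\sigma_+(\omega)=\omega^\top\mu_-+\kappa\sigma_-(\omega).\tag{2}$$

We say that MiLD *returns the slope* if $\omega=\theta$, and *returns the rule* if $(\omega,\tau)=(\theta,t)$.

### 2.2. Overtreatment and retained gain

Define

$$\Lambda(H)=\frac{P(H')}{P(H)},\qquad G(H)=\frac{E\{f^*(X)I(X\in H')\}}{E\{f^*(X)I(X\in H)\}}.$$

The ratio $\Lambda$ is the number treated per patient who could benefit. The ratio $G\le1$ is the share that MiLD retains of the attainable gain over treating nobody. If $G<0$, treating nobody has the larger value. Both are evaluated under $P$, which is itself an admissible target population. The overtreatment of rare subgroups is

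$$\Lambda^*(P)=\limsup_{\pi\downarrow0}\ \sup_{H:\,P(H)=\pi}\Lambda(H).$$

### 2.3. The role of $(\nu,\rho_j)$

MiLD also has a radius $\nu$ for the means and radii $\rho_{\pm1}$ for the covariances. The first changes the reported guarantee but not the rule. The others add multiples of the identity to $\Sigma_\pm$.

For fixed radii with $\rho_1>0$, the question has a quick answer. By (A1), (A2) and compactness, thin slabs have uniformly small probability. Hence $\theta^\top(\mu_+-\mu_-)$ is bounded below when $P(H)\le1/2$, and so $\kappa\ge c>0$. By (2), $H'$ then cuts the support to depth at least $c\sqrt{\rho_1}$. Thus $P(H')$ stays bounded below as $P(H)\to0$, and $\Lambda^*(P)=\infty$. We take zero radii from now on.

## 3. Theoretical results

A law is *elliptical* if it is a nonsingular affine image of a rotation-invariant law. We call it a *sphere law* if it is such an image of the uniform law on the unit sphere of $\mathbb R^m$.

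**Theorem 1.** *Let $p\in\{0,1\}$ and fix $\theta$. MiLD returns the slope for every $t$ if and only if $E(X\mid\theta^\top X)$ is affine in $\theta^\top X$. It returns the slope of every linear rule if and only if $P$ is elliptical.*

Sufficiency is in the spirit of Li and Duan (1989). Necessity requires ruling out cancellation between the two classes.

Under elliptical symmetry, only the intercept can be wrong. To describe its error, put $s=(m-1)/2$ and

$$g_0=\frac2{m+1}\left\{\sqrt{\frac{m(m-1)}{m+3}}-1\right\},\qquad g_1=\frac4{m+3}\left\{\frac{m+1}{\sqrt{2(m+5)}}-1\right\},\qquad \Gamma_p=(1+g_p)^s.$$

Both $g_p$ vanish at $m=3$ and are positive for $m\ge4$. For $m\ge3$, both products $sg_p$ increase with $m$, and both first exceed one at $m=9$. Expanding the logarithm gives

$$\Gamma_0=e^{\sqrt m-2+o(1)},\qquad\Gamma_1=e^{\sqrt{2m}-4+o(1)}\qquad(m\to\infty).$$

**Theorem 2.** *Let $p\in\{0,1\}$, let $m\ge4$, and let $P$ be elliptical. The following hold as $P(H)\to0$.*

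*(a) $\liminf\Lambda(H)\ge\Gamma_p>1$.*

*(b) If $m\ge9$, then $\limsup G(H)\le(1-sg_p)\Gamma_p<0$.*

*(c) For a sphere law, $\Lambda(H)\to\Gamma_p$ and $G(H)\to(1-sg_p)\Gamma_p$.*

Part (c) shows that both constants and the dimension nine are sharp. The two theorems lead to the answer to our opening question.

**Corollary 1.** *Let $p\in\{0,1\}$. There is a law under which MiLD returns every linear rule if and only if $m\le3$. For $m=3$, these laws are exactly the sphere laws.*

An irregular law might still keep the error small, since MiLD could then tilt the boundary toward regions of low probability. The main result excludes this. It assumes no symmetry, density or tail regularity.

**Theorem 3.** *Let $p=0$, and let $K$ be the convex hull of the support of $P$.*

*(a) Suppose $K$ is not of the form $\{x:(x-EX)^\top\operatorname{cov}(X)^{-1}(x-EX)\le b^2\}$. Then there is $c>0$ such that, for every small $\pi$, some halfspace $H_\pi$ has $P(H_\pi)=\pi$ and $P(H_\pi')\ge c$. Moreover $G(H_\pi)\to-\infty$.*

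*(b) If $m\ge3$, then*

$$\tfrac14\,\Gamma_0\le\inf_P\Lambda^*(P)\le\Gamma_0,$$

*where the infimum is over all laws satisfying (A1) and (A2).*

Part (a) covers boxes and all other polytopes. The order $e^{\sqrt m}$ in part (b) has a simple interpretation. A rare subgroup at the edge of an ellipsoidal support lies at Mahalanobis distance at least $\sqrt m$ from the bulk. MiLD gives both classes the same guarantee, so it places the boundary about $\sqrt m$ subgroup standard deviations from the subgroup mean. In a tail that is close to exponential, each standard deviation multiplies the treated fraction by about $e$.

## 4. Numerical illustration

Table 1 evaluates the limits in Theorem 2(c). The dimension $m=10$ is the one used in the numerical work of Zhao et al. (2019).

TABLE 1. *Limiting overtreatment and retained gain under a sphere law*

| $m$ | 3 | 4 | 8 | 9 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|
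| $\Lambda$, MiLD-P | 1 | 1.19 | 2.37 | 2.77 | 3.22 | 11.4 | 151 |
| $\Lambda$, MiLD-V | 1 | 1.16 | 2.36 | 2.83 | 3.37 | 16.4 | 527 |
| $G$, MiLD-P | 1 | 0.97 | 0.05 | −0.44 | −1.08 | −20.2 | −692 |
| $G$, MiLD-V | 1 | 0.98 | 0.06 | −0.53 | −1.34 | −37.0 | −3240 |

To illustrate Theorem 3(a), let $X$ be uniform on $[-1,1]^2$ and $f^*(x)=x_1-1+\epsilon x_2$. A fraction $\epsilon/8$ benefits. As $\epsilon\downarrow0$, we have $\mu_+\to(1,2/3)$ and $\Sigma_+\to\operatorname{diag}(0,1/18)$. MiLD-P tends to the rule $x_1+yx_2>1+y^2$, where $y\approx0.246$ solves $y=2/3-\{(1+y^2)/6\}^{1/2}$. This rule treats about 1.7% of the population.

Normal covariates violate (A1), but (2) can be evaluated directly. For standard normal $X$, MiLD-P moves the thresholds $t=1,2,3$ to $0.87$, $1.73$ and $2.59$. The retained gains are $0.97$, $0.68$ and $-1.2$.

## 5. Discussion

The loss arises because class moments do not record that the labels are a fixed function of the covariates. MiLD guards against populations in which a patient outside $H$ benefits, although no covariate shift can create such a patient. A larger trial or a better first-stage estimate does not remove this bias. Theorem 1 suggests a partial remedy. For elliptical covariates and a linear effect, keeping the MiLD slope and choosing the intercept to maximize the trial value restores the optimal rule at the population level.

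The large errors concern rare subgroups, so they do not conflict with good performance on balanced problems. How rare the subgroup must be depends on $P$, and Remark A.1 shows that this dependence cannot be removed. We have not determined whether the factor $1/4$ in Theorem 3 can be replaced by one, or whether part (b) has an analogue for MiLD-V. Discrete covariates, and radii $\rho_j$ that shrink with the class covariances, are also outside our results.

## Appendix A: Proofs

The map $H\mapsto H'$ is affine equivariant. We therefore assume $EX=0$ and $\operatorname{cov}(X)=I$, except in Remark A.1. For $Z=\theta^\top X$, define

$$A_k(t)=E(Z-t)_+^k,\qquad B_k(t)=E(t-Z)_+^k,$$

where $y_+^0=I(y>0)$. These functions are continuous by (A2), and $A_{k+1}'=-(k+1)A_k$. Write $\sigma_\pm=\sigma_\pm(\theta)$ and

$$e_+=\theta^\top\mu_+-t=\frac{A_{p+1}}{A_p},\qquad e_-=t-\theta^\top\mu_-=\frac{B_{p+1}}{B_p},\qquad v=\frac{\sigma_+}{e_+}.$$

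Then $1+v^2=A_pA_{p+2}/A_{p+1}^2$. For $p=0$, $v$ is the residual coefficient of variation studied by Gupta and Kirmani (2000).

**Proof of Theorem 1.** Let $[t_0,t_1]$ be the convex hull of the support of $Z$. In this proof, $\kappa=(e_++e_-)/(\sigma_++\sigma_-)$ denotes the ratio in (1) at $\beta=\theta$. By convexity, $\omega=\theta$ if and only if

$$u^\top\mu_+-\kappa\,\frac{u^\top\Sigma_+\theta}{\sigma_+}=u^\top\mu_-+\kappa\,\frac{u^\top\Sigma_-\theta}{\sigma_-}\qquad\text{for all }u\perp\theta.$$

Fix such a $u$ and put $Y=u^\top X$, so that $EY=EYZ=0$. Let $M_k=E\{Y(Z-t)_+^k\}$ and $N_k=E\{Y(t-Z)_+^k\}$. Then

$$u^\top\mu_+=\frac{M_p}{A_p},\quad u^\top\Sigma_+\theta=\frac{M_{p+1}-e_+M_p}{A_p},\quad u^\top\mu_-=\frac{N_p}{B_p},\quad u^\top\Sigma_-\theta=\frac{e_-N_p-N_{p+1}}{B_p}.$$

The condition becomes

$$a_+M_p-c_+M_{p+1}=a_-N_p-c_-N_{p+1},\tag{3}$$

with the positive continuous coefficients

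$$c_+=\frac{\kappa}{\sigma_+A_p},\qquad c_-=\frac{\kappa}{\sigma_-B_p},\qquad a_\pm=c_\pm\left(e_\pm+\frac{\sigma_\pm}{\kappa}\right).$$

If $E(X\mid Z)$ is affine, then $E(Y\mid Z)=0$ and both sides of (3) vanish.

Conversely, suppose (3) holds on $(t_0,t_1)$ and $M=M_{p+1}$ is not identically zero. Note that $M'=-(p+1)M_p$. As $t\uparrow t_1$, both $B_p$ and $\sigma_-$ have positive limits, so $\kappa$ and $a_-$ stay bounded. We claim that, after possibly changing the sign of $Y$, there is a constant $C$ such that

$$M>0\quad\text{and}\quad\frac{M_p}{M}\le\frac{c_+}{a_+}+C\qquad\text{for }t<t_1\text{ near }t_1.\tag{4}$$

For $p=0$, we have $N_0=-M_0$ and $N_1=M$. Thus $(a_++a_-)M_0=(c_+-c_-)M$. This is a homogeneous linear differential equation, so $M$ has no zero in $(t_0,t_1)$. Taking $M>0$ gives (4) with $C=0$.

For $p=1$, arrange that $\gamma=E(YZ^2)\ge0$. Now $N_1=M_1$ and $N_2=\gamma-M$, so

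$$(a_+-a_-)M_1=c_+M-c_-(\gamma-M),\qquad M(t_0)=\gamma,\quad M(t_1)=0.$$

At an interior critical point, $M=c_-\gamma/(c_++c_-)$. If $\gamma=0$, this forces $M\equiv0$. Hence $\gamma>0$, and $M>0$ in the interior, since otherwise $M$ would have a nonpositive interior minimum. Near $t_1$ we have $M<\gamma$ and $a_+\ge1/A_1\to\infty$. Therefore

$$\frac{M_1}{M}\le\frac{c_+}{a_+-a_-}\le\frac{c_+}{a_+}(1+CA_1).$$

Since $A_1c_+/a_+\le A_1/e_+=A_1^2/A_2\le1$, this proves (4).

It follows from (4) that

$$\frac1{p+1}\left(\log\frac{M}{A_{p+1}}\right)'=\frac1{e_+}-\frac{M_p}{M}\ge\frac{v}{e_+(\kappa+v)}-C\ge\frac1{1+\kappa}\cdot\frac{v^2}{e_+(1+v^2)}-C.$$

Put $\chi=A_{p+1}^{1/(p+1)}/A_{p+2}^{1/(p+2)}$. Then

$$\frac{v^2}{e_+(1+v^2)}=\frac{A_p}{A_{p+1}}-\frac{A_{p+1}}{A_{p+2}}=-(\log\chi)'.$$

Hölder's inequality gives $\chi\le A_0^{1/\{(p+1)(p+2)\}}\to0$ as $t\uparrow t_1$. Since $\kappa$ is bounded, integration yields $M/A_{p+1}\to\infty$. This is impossible because $Y$ is bounded. Hence $M\equiv0$. Differentiating gives $M_0\equiv0$, that is, $E(Y\mid Z)=0$.

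The last assertion is now Eaton's (1986) characterization of spherical laws, whose proof is short. If $E(u^\top X\mid\theta^\top X)=0$ whenever $u\perp\theta$, the characteristic function of $X$ has zero tangential derivatives, so it is radial. The converse follows by reflection. ∎

**Proof of Theorem 2.** We allow $m\ge3$ for use in the corollary. Write $X=R\,\Xi$, where $\Xi$ is uniform on the unit sphere and independent of $R>0$. Let $b=\operatorname{ess\,sup}R$. Since $ER^2=m$, we have $b\ge\sqrt m$, with equality only for a sphere law.

By Theorem 1, $\omega=\theta$, so (2) reads

$$t-\tau=e_+(\kappa v-1).\tag{5}$$

The limit $P(H)\to0$ means $t\uparrow b$. In this limit $e_+,\sigma_+\to0$ and $(B_0,B_1,B_2,B_3)\to(1,b,b^2+1,b^3+3b)$. Hence $\kappa\to\kappa_p(b)$, where

$$\kappa_0(b)=b,\qquad\kappa_1(b)=\frac{b^2+1}{\sqrt{b^2-1}}.$$

Both functions are strictly increasing for $b\ge\sqrt3$.

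Let $S_q(t)=E(R-t)_+^q$ and $\ell_k=S_{s+k+1}/S_{s+k}$. By Cauchy–Schwarz, $\ell_0\le\ell_1\le\ell_2$. As $y\uparrow1$, $P(\Xi_1>y)$ is asymptotic to a constant times $(1-y)^s$. Conditioning on $R\in(t,b]$ and then integrating in $t$ gives

$$A_0\sim cS_s,\qquad\frac{A_{k+1}}{A_k}\sim\frac{k+1}{s+k+1}\,\ell_k.\tag{6}$$

Consequently

$$\liminf v^2\ge\frac{(p+2)(s+p+1)}{(p+1)(s+p+2)}-1=\frac{s}{(p+1)(s+p+2)}=:v_p^2.$$

Define

$$\bar g=\frac{p+1}{s+p+1}\{\kappa_p(b)v_p-1\}.$$

Then $\bar g\ge g_p$, with equality exactly when $b=\sqrt m$. Suppose $\bar g>0$ and fix $0<g<\bar g$. By (5) and (6),

$$\tau\le t':=t-g\ell_0(t)\qquad\text{for }t\text{ near }b.$$

Also $t'\to b$, since $\ell_0(t)\le b-t$.

Let $E_*$ denote expectation under the law of $R$ reweighted by $(R-t)_+^s$, so that $E_*(R-t)=\ell_0(t)$. The function $y\mapsto(1+a/y)^s$ is log-convex on $(0,\infty)$ for $a>0$. Jensen's inequality gives

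$$\frac{S_s(t')}{S_s(t)}\ge E_*\left\{1+\frac{g\ell_0(t)}{R-t}\right\}^s\ge(1+g)^s.\tag{7}$$

Since $\Lambda\ge A_0(t')/A_0(t)$, letting $g\uparrow\bar g$ yields

$$\liminf\Lambda\ge(1+\bar g)^s.\tag{8}$$

This proves (a).

For (b), choose $g<\bar g$ with $sg>1$. The quantity $t+\ell_0(t)=E_*R$ is nondecreasing in $t$, because $(R-t)_+/(R-t')$ is nondecreasing in $R>t'$. Hence $\ell_0(t')\le(1+g)\ell_0(t)$. As $\tau\le t'<t$, (6) gives

$$E\{(Z-t)I(Z>\tau)\}\le A_1(t')-g\ell_0(t)A_0(t')\le\frac{A_0(t')\ell_0(t)}{s+1}\{1-sg+o(1)\}.$$

Divide by $A_1(t)\sim A_0(t)\ell_0(t)/(s+1)$ and use (7). This gives $\limsup G\le(1-sg)(1+g)^s$. The bound is decreasing in $g$, so letting $g\uparrow\bar g\ge g_p$ proves (b).

For (c), every $\ell_k$ equals $b-t$. Thus $(t-\tau)/(b-t)\to g_p$, $A_0\sim c(b-t)^s$ and $A_1\sim c(b-t)^{s+1}/(s+1)$. Substituting in $\Lambda=A_0(\tau)/A_0(t)$ and $G=\{A_1(\tau)-(t-\tau)A_0(\tau)\}/A_1(t)$ gives both limits. ∎

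**Proof of Corollary 1.** Suppose $m\ge3$ and every rule is returned. Then $P$ is elliptical by Theorem 1, and (8) forces $\bar g=0$. Hence $m=3$ and $b=\sqrt3$.

Conversely, take the uniform law on a sphere in $\mathbb R^3$, or its projection on a plane. It is rotation invariant, so $\omega=\theta$. By Archimedes' theorem, $Z$ is uniform on an interval. The two weighted laws of $|Z-t|$ are then rescalings of each other, so $e_+/\sigma_+=e_-/\sigma_-=\kappa$. By (5), $\tau=t$. ∎

**Proof of Theorem 3(a).** Define the upper quantile

$$Q_\theta(u)=\inf\{t:P(\theta^\top X>t)\le u\}.$$

By (A2), the halfspace $H(\theta,\pi)=\{x:\theta^\top x>Q_\theta(\pi)\}$ has probability $\pi$. Its indicator is continuous in $\theta$ in $L^1(P)$. Indeed, if $\theta_n\to\theta$, every limit point $t$ of $Q_{\theta_n}(\pi)$ satisfies $P(\theta^\top X>t)=\pi$, and so defines the same event up to a null set.

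For fixed $\pi$, the map $\theta\mapsto\omega$ is therefore a continuous self-map of the unit sphere. Both $\theta$ and $\omega$ have positive inner product with $\mu_+-\mu_-$, so $\omega\ne-\theta$. The map is thus homotopic to the identity, and hence onto.

Suppose that $\sup_{P(H)=\pi_n}P(H')\to0$ along some sequence $\pi_n\to0$. We show that $K$ is a centered ball. Let $h>0$ be its support function, and fix a unit vector $\omega$ at which $h$ is differentiable. Then $x=\nabla h(\omega)$ is the unique maximizer of $y\mapsto\omega^\top y$ over $K$.

By surjectivity, choose $H_n$ of probability $\pi_n$ whose MiLD slope is $\omega$. Since $P(H_n')\to0$, the thresholds satisfy $\liminf\tau_n\ge h(\omega)$. Also $\tau_n\le\omega^\top\mu_+\le h(\omega)$. It follows that $E\{h(\omega)-\omega^\top X\mid H_n\}\to0$, so the law of $X$ given $H_n$ converges to the point mass at $x$. Thus

$$(\mu_+,\Sigma_+,\mu_-,\Sigma_-)\to(x,0,0,I).$$

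The objective in (1) converges uniformly to $\beta^\top x$, and therefore $\omega=x/|x|$. So the Lipschitz function $h$ has zero tangential gradient almost everywhere on the sphere. It is constant there, and $K$ is a centered ball. The first assertion of (a) follows by contraposition.

For the second, choose $\eta>0$ so that every slab of width $\eta$ has probability at most $c/2$. The numerator of $G(H_\pi)$ is at most $\pi\operatorname{diam}K-\eta(c/2-\pi)$. Its denominator is positive and tends to zero. ∎

**Proof of Theorem 3(b).** The upper bound follows from Theorem 2(c) and Corollary 1. For the lower bound, suppose $\Lambda^*(P)<\Gamma<\infty$. We show that $\Gamma\ge\Gamma_0/4$.

*Step 1. Depth of small caps.* By part (a), $K$ is a centered ball of some radius $b$, and $b^2\ge E|X|^2=m$. Put

$$d_\theta(y)=b-Q_\theta(y),\qquad D(y)=\sup_{|\theta|=1}d_\theta(y),\qquad z=1/s,$$

and set $D(y)=2b$ for $y\ge1$. For each $\epsilon>0$, the probability of the cap $\{\theta^\top x>b-\epsilon\}$ is positive and continuous in $\theta$. Hence $D(0+)=0$.

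On the other hand, a cap of small depth $\epsilon$ has angular radius of order $\sqrt\epsilon$. The ball thus contains at least a constant times $\epsilon^{-s}$ disjoint such caps. For $\epsilon=D(y)$, each has probability at least $y$. Therefore

$$D(y)\ge c\,y^z\qquad\text{for small }y.\tag{9}$$

Because $D(0+)=0$, the sets $K\cap H(\theta,\pi)$ shrink to the points $b\theta$ uniformly in $\theta$. Thus $\kappa\to b$ uniformly. Fix $k\in(1,\sqrt m)$. For all small $\pi$ and all $\theta$, we have $\kappa\ge k$ and $P(H')\le\Gamma\pi$.

*Step 2. A linear inequality for every direction.* Let $\psi(u)$ be $u^z$ standardized to mean zero and variance one under the uniform law on $(0,1)$. The mean of $u^z$ is $s/(s+1)$, and its standard deviation is $v_0/(s+1)$ with $v_0=\{s/(s+2)\}^{1/2}$. Set

$$w(u)=1+k\psi(u)=\alpha_1u^z-\alpha_0.$$

Then $\alpha_0,\alpha_1>0$. Writing $u_0\in(0,1)$ for the zero of $w$, we have

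$$\int_0^1w=1,\qquad\int_0^1u^zw(u)\,du=\frac{s+kv_0}{s+1}=:1+g,\qquad u_0=\left(\frac{s-v_0/k}{s+1}\right)^s.\tag{10}$$

For $\theta\ne0$, define the positively homogeneous function

$$L(\theta)=\int_0^1Q_\theta(\pi u)w(u)\,du.$$

To differentiate it, we use the support functions that underlie zonoid trimming (Koshevoy and Mosler, 1997):

$$C_y(\theta)=\int_0^yQ_\theta(u)\,du=\max\{E[\theta^\top X\phi(X)]:0\le\phi\le1,\ E\phi(X)=y\}.$$

Let $U$ be the survival function of $\theta^\top X$ evaluated at $\theta^\top X$. By (A2), $U$ is uniform and the maximizer $\phi(X)=I(U<y)$ is almost surely unique. Hence $C_y$ is differentiable, with bounded gradient $E\{XI(U<y)\}$. Integration by parts gives $\pi L=w(1)C_\pi-\int_0^1C_{\pi u}\,dw(u)$. Therefore

$$\nabla L(\theta)=E\{Xw(U/\pi)\mid H(\theta,\pi)\}.$$

Let $(\omega,\tau)$ be the MiLD output for $H(\theta,\pi)$. By Cauchy–Schwarz and (2),

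$$\omega^\top\nabla L(\theta)\ge\omega^\top\mu_+-k\sigma_+(\omega)\ge\tau\ge Q_\omega(\Gamma\pi).\tag{11}$$

The last inequality holds because $P(H')\le\Gamma\pi$.

Apply (11) at a minimizer $\theta_*$ of $L$ on the unit sphere. There the gradient is radial, so $\nabla L(\theta_*)=L(\theta_*)\theta_*$ by homogeneity. For small $\pi$ we have $L(\theta_*)>0$, since $L\to b$ uniformly on the sphere. Hence $L(\theta_*)\ge Q_\omega(\Gamma\pi)\ge b-D(\Gamma\pi)$.

Write $\mathcal Td(\pi)=\int_0^1d(\pi u)w(u)\,du$, so that $\mathcal Td_\theta(\pi)=b-L(\theta)$. We have shown that

$$\mathcal Td_\theta(\pi)\le D(\Gamma\pi)\qquad\text{for all unit }\theta\text{ and all small }\pi.\tag{12}$$

*Step 3. Removing the negative part of the kernel.* Since $w$ changes sign, (12) does not directly bound $d_\theta$. However, the negative part of $w$ is a positive mixture of dilates of $w$.

By (10), $\alpha_1=(1+z)(1+\alpha_0)$. Thus $\zeta=(1+z)/(\alpha_1-\alpha_0)$ lies in $(0,1)$ and satisfies $\alpha_1(1-\zeta)=\alpha_0(1+z-\zeta)$. For $0<r<1$, direct integration gives

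$$(1-\zeta)\int_r^1w(r/u)u^{\zeta-2}\,du=\alpha_0(r^{\zeta-1}-r^z)-\alpha_0(r^{\zeta-1}-1)=-w(u_0r).$$

By Fubini's theorem, every bounded measurable $d$ satisfies

$$\int_{u_0}^1d(\pi u)w(u)\,du=\mathcal Td(\pi)+u_0(1-\zeta)\int_0^1\mathcal Td(\pi u_0u)\,u^{\zeta-1}\,du.$$

Taking $d=1$ shows that the positive weights on the right have total mass $W=\int_{u_0}^1w$. So there is a random variable $V\in(0,1]$, whose law does not depend on $d$ or $\pi$, such that

$$\frac1W\int_{u_0}^1d(\pi u)w(u)\,du=E\,\mathcal Td(\pi V).\tag{13}$$

Taking $d(y)=y^z$ in (13) gives $(1+g)EV^z\le1$.

Now take $d=d_\theta$. This function is nondecreasing and $w\ge0$ on $[u_0,1]$, so the left side of (13) is at least $d_\theta(u_0\pi)$. Apply (12) and take the supremum over $\theta$. With $\lambda=\Gamma/u_0$, there is $y_0>0$ such that

$$D(y)\le E\,D(\lambda Vy)\qquad(0<y\le y_0).\tag{14}$$

*Step 4. Comparison with a power.* Suppose $\lambda<(1+g)^s$. Then $E(\lambda V)^z<1$, so some $z'>z$ has $q=E(\lambda V)^{z'}<1$. Choose $C>0$ so that $F(y)=D(y)-Cy^{z'}$ is nonpositive for $y\ge y_0$.

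If $\eta=\sup F$ were positive, we could choose $y_1\in(0,y_0)$ with $F\le\eta/2$ on $(0,y_1)$. On $[y_1,y_0]$, (14) would give

$$F(y)\le EF(\lambda Vy)-C(1-q)y^{z'}\le\eta-C(1-q)y_1^{z'},$$

contradicting the definition of $\eta$. Hence $D(y)\le Cy^{z'}$ for all $y$, which contradicts (9). We conclude that $\Gamma\ge u_0(1+g)^s$.

Let $k\uparrow\sqrt m$. Then $g\to g_0$, and $v_0^2/k^2\to(m-1)/\{m(m+3)\}$, which is at most $1/9$ because $(m-3)^2\ge0$. Use $\log(x/y)\le(x-y)/\sqrt{xy}$ for $x\ge y>0$. The limiting value of $u_0$ then satisfies

$$-\log u_0\le s\log\frac{s+1}{s-1/3}\le\frac{4s/3}{\sqrt{(s+1)(s-1/3)}}\le\frac43.$$

Thus $\Gamma\ge e^{-4/3}\Gamma_0>\Gamma_0/4$. ∎

**Remark A.1.** No prevalence level at which the overtreatment appears can be specified independently of $P$. Fix $m$ and let $p=0$. With probability $1-\epsilon$, draw $X$ from the spherical Student law with two degrees of freedom, conditioned on $|X|\le1/\epsilon$. With probability $\epsilon$, put $X=c\,\Xi/\epsilon$, where $cE(\Xi_1)_+=2^{-1/2}$. This law satisfies (A1) and (A2) and is rotation invariant.

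Write $t=\sqrt2\sinh y$, so that the Student tail is $(1-\tanh y)/2$. As $\epsilon\to0$, locally uniformly in $t$,

$$\frac{A_0}{B_0}\to e^{-2y},\qquad A_1\to\frac{1+e^{-y}}{\sqrt2},\qquad B_1\to\frac{1+e^{y}}{\sqrt2},\qquad A_2\sim B_2\to\infty.$$

Hence $e_+/e_-$ and $\sigma_+/\sigma_-$ both tend to $e^y$, and $\tau-t\to0$ by (5). For any fixed $\pi_0>0$, it follows that $\Lambda(H)\to1$ uniformly over $\pi_0\le P(H)\le1-\pi_0$.
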